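# The Price of Separating Time and Space: Near-Optimal Orthogonally Invariant Penalties for Block-Constant Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal regression coefficients are often estimated with one convex penalty for time and another for space. We ask how many samples this design principle costs. Call such a pair *separable* if each penalty is invariant under orthogonal transformations of the other axis. Suppose that the predictors are standard Gaussian and that the coefficient is constant on blocks formed from a family of time windows and a family of spatial regions. We define a number $\mathfrak p$ from the covariance spectra of the two families. Every separable pair, however tuned, needs at least a constant times $\mathfrak p$ samples to recover some one-block coefficient. Conversely, one separable pair recovers each coefficient with a bounded number of comparable, well-separated blocks from $1+\mathfrak p$ samples and has squared error $\sigma^2(1+\mathfrak p)/n$, up to factors polylogarithmic in the dimensions and family sizes. For one central change point among $t$ times and one central straight boundary on a square lattice of $s$ sites, $\mathfrak p$ is $\min\{t^{1/3},s^{1/4}\}$ up to a logarithm. There, a non-separable norm needs only polylogarithmically many samples, while the graph-guided group fused lasso needs at least order $\min\{t,s^{1/2}\}$ for every prespecified graph.

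## 1 Introduction

Let $\theta\in\mathbb R^{t\times s}$ be a matrix whose rows index times and whose columns index locations, observed through
$$y_k=\langle X_k,\theta\rangle+\varepsilon_k,\qquad k\in[n].\tag{1}$$
Lin, Zeng and Zhang [1] estimate $\theta$ by least squares with the graph-guided group fused lasso (GGFL) penalty
$$\lambda_1\|\theta\|_1+\lambda_t\sum_{i<t}\|\theta_{i\cdot}-\theta_{(i+1)\cdot}\|_p+\lambda_g\sum_{(j,j')\in\mathcal E}w_{jj'}\|\theta_{\cdot j}-\theta_{\cdot j'}\|_q,\tag{2}$$
taking $p=q=2$ in their experiments. Their guiding idea is to give time and space one penalty each instead of modeling all $ts$ entries jointly. Convex biclustering [2] is built on the same idea. The theory in [1] keeps $t$ and $s$ fixed, whereas the experiments have $n\ll ts$. Two questions therefore remain. What is lost by treating the axes separately? And is a graph the right way to treat space?

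Work on simultaneously structured models shows that combining given norms is often no better than using the best one alone [3, 4, 5]. Those lower bounds depend on the Lipschitz constants of the chosen norms, so they leave open what a better pair could do. Upper bounds for particular sums of mode-wise penalties appear in [6]. For total variation, one-dimensional signals with separated jumps are recovered almost optimally [7], but two-dimensional denoising misses the parametric rate even at one straight jump [8]. Traonmilin, Gribonval and Vaiter [9] study the best convex regularizer for a model, mainly through restricted isometry criteria. To our knowledge, the best sample size attainable by axis-wise penalties has not been determined.

We prove three results, all for standard Gaussian predictors.

- For arbitrary families of windows and regions, every separable (that is, orthogonally invariant) pair needs order $\mathfrak p$ samples, where $\mathfrak p$ is given by the spectral formula (5). Its limiting squared error is at least of order $\sigma^2\mathfrak p/n$ (Theorem 1).
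- For a bounded number of comparable, well-separated blocks, one separable pair attains both orders, with $1+\mathfrak p$ in place of $\mathfrak p$. The loss is polylogarithmic in the dimensions and family sizes (Theorem 2).
- For a central change point and a central straight boundary, we compute $\mathfrak p$ up to a logarithm. Separation costs a polynomial factor, and every penalty of the form (2) costs a further one (Theorem 3).

Section 2 defines $\mathfrak p$. Sections 3 and 4 prove the two bounds, Section 5 treats the lattice example, and Section 6 lists open questions.

**Notations.** The vector $\mathbf 1_I$ is the indicator of $I$, and $a_I=\mathbf 1_I/\sqrt{|I|}$. An unmarked norm is Euclidean or Frobenius, and $\operatorname{eig}_i$ is the $i$-th largest eigenvalue. The projections onto a subspace $E$ and its complement are $P_E$ and $P_E^\perp$. The space $E\otimes F$ consists of matrices with columns in $E$ and rows in $F$. We write $\mathcal Xh=(\langle X_k,h\rangle)_{k\le n}$. The matrix $G\in\mathbb R^{t\times s}$ is standard Gaussian, and $w(\mathcal K)=\mathbb E\sup_{h\in\mathcal K}\langle G,h\rangle$. Constants $c,C>0$ are absolute, except in Section 4, where they may depend on the parameter $\kappa$ defined below.

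## 2 Model Formulation

Throughout, $t,s\ge2$.

### 2.1 Separable Penalties

A *temporal penalty* is a convex function $\Omega:\mathbb R^{t\times s}\to\mathbb R$ with $\Omega(\theta O)=\Omega(\theta)$ for every orthogonal $O$. A *spatial penalty* is a convex function $\Phi:\mathbb R^{t\times s}\to\mathbb R$ with $\Phi(O\theta)=\Phi(\theta)$ for every orthogonal $O$. Together they form a *separable pair*. Thus $\Omega$ may encode any knowledge about time but none about space.

The two fusion terms in (2) with $p=q=2$ form a separable pair for every weighted graph. Other examples use row and column group lassos, grouped higher-order differences or wavelet coefficients, weighted nuclear norms, and sums of these.

### 2.2 Block-Constant Coefficients

Fix a family $\mathcal T$ of nonempty subsets of $[t]$, called windows, and a family $\mathcal S$ of nonempty subsets of $[s]$, called regions. Each has at least two members. For $\kappa\ge1$, let $\mathcal R_\kappa(\mathcal T)$ consist of the nonzero matrices $\sum_{k=1}^K\mathbf 1_{I_k}v_k^\top$ with disjoint $I_k\in\mathcal T$ such that, with $v_0=0$,
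$$K\le\kappa,\qquad \max_k|I_k|\le\kappa\min_k|I_k|,\qquad \min_{0\le k<l\le K}\|v_k-v_l\|\ge\kappa^{-1}\max_k\|v_k\|.\tag{3}$$
The model is
$$\mathcal M_\kappa=\{\theta\in\mathbb R^{t\times s}:\ \theta\in\mathcal R_\kappa(\mathcal T),\ \theta^\top\in\mathcal R_\kappa(\mathcal S)\}.$$
Its members have boundedly many blocks, of comparable sizes and with separated levels. The smallest model, $\mathcal M_1$, consists of the nonzero multiples of the matrices $\mathbf 1_I\mathbf 1_R^\top$.

### 2.3 The Price of Separation

For a family $\mathcal A$ of sets, put $\operatorname{diam}\mathcal A=\max_{I,J\in\mathcal A}\|a_I-a_J\|$. The *local spectrum* of a family $\mathcal F$ is
$$\tau_i(\mathcal F)=\max_{\mathcal A\subseteq\mathcal F,\ |\mathcal A|\ge2}\ \max_{\mu}\ \frac{\operatorname{eig}_i\big(\operatorname{Cov}_{I\sim\mu}(a_I)\big)}{\operatorname{diam}\mathcal A},\tag{4}$$
where $\mu$ ranges over probability measures on $\mathcal A$. The covariance has trace at most $(\operatorname{diam}\mathcal A)^2/2$, and $\operatorname{diam}\mathcal A\le\sqrt2$, so $\tau_i\le1/i$. The *price of separation* is
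$$\mathfrak p=\max_{i\le t,\ j\le s}\ i\,j\,\min\{\tau_i(\mathcal T),\tau_j(\mathcal S)\}.\tag{5}$$

**Remark 1 (Power laws).** Suppose that $\tau_i(\mathcal T)\asymp i^{-\alpha}$ for $i\le ct$ and $\tau_j(\mathcal S)\asymp j^{-\beta}$ for $j\le cs$, with fixed $\alpha,\beta\ge1$. Then
$$\mathfrak p\asymp\min\{t^\alpha,s^\beta\}^{(1/\alpha+1/\beta-1)_+}.$$
As $t$ and $s$ grow, $\mathfrak p$ stays bounded exactly when $1/\alpha+1/\beta\le1$. Families of singletons have $\alpha=\beta=1$ and $\mathfrak p\asymp\min\{t,s\}$. This is the barrier found in [3] for row and column group norms.

## 3 Lower Bound Analysis

**Assumption 1.** The entries of $X_1,\dots,X_n$ are $N(0,1)$, the errors $\varepsilon_k$ are $N(0,\sigma^2)$, and all are independent.

We use Gaussian concentration and two inequalities of Gordon [10]. For $u>0$, each of the following holds with probability at least $1-e^{-u^2/2}$.

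- **(G1)** A given 1-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $u$.
- **(G2)** For a given subset $\mathcal K$ of the unit sphere, $\inf_{h\in\mathcal K}\|\mathcal Xh\|\ge\sqrt{n-1}-w(\mathcal K)-u$.
- **(G3)** For a given compact convex subset $\mathcal K$ of the unit ball, $\mathcal X(\mathcal K)$ contains every vector of norm at most $w(\mathcal K)-\sqrt n-u$.

Consider least squares with a separable pair whose weights, divided by $\sqrt n$, tend to $\lambda_t$ and $\lambda_g$. By the argument of Knight and Fu [11], used in [1, Theorem 1], $\sqrt n(\hat\theta-\theta)$ converges in law to
$$\zeta=\arg\min_h\ \tfrac12\|h-\sigma G\|^2+\lambda_t\Omega'(\theta;h)+\lambda_g\Phi'(\theta;h),\tag{6}$$
where primes denote directional derivatives.

**Theorem 1.** *Let Assumption 1 hold and let $\mathfrak p>1$. For every separable pair $(\Omega,\Phi)$ there are $I\in\mathcal T$ and $R\in\mathcal S$ such that $\theta=a_Ia_R^\top$ has the following properties, each with probability at least $1-2e^{-\mathfrak p/1600}$.*

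*(a) If $n\le\mathfrak p/800$, some $\theta'\ne\theta$ satisfies $\mathcal X\theta'=\mathcal X\theta$, $\Omega(\theta')\le\Omega(\theta)$ and $\Phi(\theta')\le\Phi(\theta)$.*

*(b) For all $\lambda_t,\lambda_g\ge0$, the minimizer (6) satisfies $\|\zeta\|^2\ge\sigma^2\mathfrak p/800$.*

Part (a) rules out unique recovery by every nondecreasing combination of the two penalties, even one chosen after seeing the data.

*Proof.* We place a high-dimensional ball in the common descent cone of $\Omega$ and $\Phi$.

Let $(i,j)$ attain (5) and put $x=\mathfrak p/(ij)$. Since $\tau_k\le1/k$, we have $x\le1$ and $i,j\ge\mathfrak p>1$. Let $(\mathcal A,\mu)$ attain $\tau_i(\mathcal T)$, put $\rho=\operatorname{diam}\mathcal A$, and identify sets with their unit vectors. Choose $a\in\mathcal A$ maximizing $\Omega(ae_1^\top)$, where $e_1$ is the first coordinate vector. Choose $b$ in the same way from $\tau_j(\mathcal S)$ and $\Phi$, and set $\theta=ab^\top$.

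Let $\mathcal C_\Omega$ be the convex cone of those $h$ with $\Omega(\theta+\epsilon h)\le\Omega(\theta)$ for all small $\epsilon>0$. Define $\mathcal C_\Phi$ likewise. Invariance and convexity give $\Omega(a'v^\top)\le\Omega(\theta)$ whenever $a'\in\mathcal A$ and $\|v\|\le1$. Hence
$$a'v^\top-\gamma\theta\in\mathcal C_\Omega\qquad(a'\in\mathcal A,\ \|v\|\le\gamma).\tag{7}$$
In particular, $-\theta\in\mathcal C_\Omega$.

Put $a'_\perp=a'-\langle a,a'\rangle a$. For $z\perp b$, apply (7) with $\gamma=1+\|z\|^2/2$ to the pairs $(a',b+z)$ and $(a,b-\langle a,a'\rangle z)$. Adding the results gives
$$a'_\perp z^\top+(a'-a)b^\top-\|z\|^2\theta\in\mathcal C_\Omega.\tag{8}$$

The matrix $\Sigma=\mathbb E_\mu[a'_\perp a_\perp'^\top]$ dominates the compression of $\operatorname{Cov}_\mu(a')$ to $a^\perp$. By interlacing, its top $i-1$ eigenvalues are at least $x\rho$. Let $U\subseteq a^\perp$ be spanned by the corresponding eigenvectors. Define $V\subseteq b^\perp$, of dimension $j-1$, in the same way. Let $\mathcal K$ be the ball of radius $\sqrt x$ in $U\otimes V$.

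For $h\in\mathcal K$, take $z=\rho\,h^\top\Sigma^\dagger a'_\perp\in V$. Then
$$\mathbb E_\mu[a'_\perp z^\top]=\rho h,\qquad \mathbb E_\mu\|z\|^2=\rho^2\operatorname{tr}(h^\top\Sigma^\dagger h)\le\rho.$$
Average (8), divide by $\rho$, and add a nonnegative multiple of $-\theta$. This shows that $h+\alpha b^\top-\theta\in\mathcal C_\Omega$, where $\alpha=(\mathbb E_\mu a'-a)/\rho$ has norm at most one. Symmetrically, $h+a\beta^\top-\theta\in\mathcal C_\Phi$ for a fixed vector $\beta$ of norm at most one.

By (7) and its spatial analogue, $a\beta^\top-\theta\in\mathcal C_\Omega$ and $\alpha b^\top-\theta\in\mathcal C_\Phi$. Therefore
$$h_0+\mathcal K\subseteq\mathcal C_\Omega\cap\mathcal C_\Phi,\qquad h_0=\alpha b^\top+a\beta^\top-2\theta,\qquad\|h_0\|\le4.$$
Since $\langle\alpha,a\rangle\le0$ and $\langle\beta,b\rangle\le0$, every element of $h_0+\mathcal K$ has inner product at most $-2$ with $\theta$ and is therefore nonzero. With $u=\sqrt{\mathfrak p/800}$,
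$$w(\mathcal K)\ge\sqrt{x(i-1)(j-1)/2}\ge\sqrt{\mathfrak p/8}=10u.$$

For (a), we have $\sqrt n\le u$. By (G1), $\|\mathcal Xh_0\|\le8u$. By (G3), some $h\in\mathcal K$ satisfies $\mathcal Xh=-\mathcal Xh_0$. Take $\theta'=\theta+\epsilon(h_0+h)$ with $\epsilon$ small.

For (b), the matrix $\sigma G-\zeta$ is a subgradient of the sublinear penalty in (6). It therefore has nonpositive inner product with every element of $\mathcal C_\Omega\cap\mathcal C_\Phi$. Hence
$$5\|\zeta\|\ge\sigma\sup_{h\in\mathcal K}\langle G,h_0+h\rangle.$$
The supremum is 5-Lipschitz in $G$ and has mean at least $10u$. By (G1) it is at least $5u$. ∎

## 4 A Near-Optimal Separable Pair

Put $\ell=\log(ts|\mathcal T||\mathcal S|)$. We first build a norm with a small Lipschitz constant and a kink at every point of $\mathcal R_\kappa(\mathcal T)$. We then divide the noise between the two axes.

For $\theta\in\mathcal R_\kappa(\mathcal T)$ with windows $I_k$, let $E=\operatorname{span}\{\mathbf 1_{I_k}\}$, and let $d(J)=\|P_E^\perp a_J\|$ for $J\in\mathcal T$. Let $U(J)$ be the union, possibly empty, of those $I_k$ that lie mostly in $J$. Since $\min\{f,1-f\}\le2f(1-f)$ on $[0,1]$,
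$$|J\triangle U(J)|\le2|J|\,d(J)^2.\tag{9}$$
In particular, either $d(J)=0$ or $|J|d(J)^2\ge1/2$.

### 4.1 A Norm with Kinks on the Model

**Lemma 1.** *There is a temporal norm $\Omega_0\le L\|\cdot\|$, with $L=C\ell^2\ge1$, that has the following property. If $\theta,\theta'\in\mathcal R_\kappa(\mathcal T)$ have unit Frobenius norm, $\theta'$ has windows $J_k$, and $Z\in\partial\Omega_0(\theta)$, then*
$$\Omega_0(\theta')-\langle Z,\theta'\rangle\ge2\sum_kd(J_k)+\|\theta'-\theta\|^2.\tag{10}$$

*Proof.* For $v=(v_J)_{J\in\mathcal T}$ with $v_J\in\mathbb R^s$, set
$$Av=\sum_J\mathbf 1_Jv_J^\top,\qquad N(v)=\Big(\sum_J\|v_J\|^{1+1/\ell}\Big)^{\ell/(\ell+1)}.$$
This choice of exponent is a device of Nemirovski and Yudin [12]. Hölder's inequality gives $N(v)\le\sum_J\|v_J\|\le eN(v)$, so each row of $Av$ has norm at most $eN(v)$.

For $1<r\le2$, half the squared norm of $L_r$ is $(r-1)$-strongly convex with respect to that norm [13]. Since $\ell_r(\ell_2)$ embeds isometrically in $L_r$, the function $N^2/2$ is $(1/\ell)$-strongly convex with respect to $N$.

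Let $c_0=1/(28\kappa^4)$. For $r=c_02^j$, with integers $-1\le j\le\log_2\sqrt t$, define
$$\Omega_r(h)=\min_v\{rN(v)+\|h-Av\|\},\qquad\Omega_0=C_0\Big(\|\cdot\|+\ell\sum_r\Omega_r\Big).$$
These are temporal norms, and $\Omega_r\le\|\cdot\|$. Thus $\Omega_0\le C\ell^2\|\cdot\|$.

Write $Z$ as the corresponding sum of subgradients. Each summand contributes a nonnegative amount to the left side of (10), and the Frobenius term contributes $C_0\|\theta'-\theta\|^2/2$. Since $\sum_kd(J_k)\le\kappa$, this suffices for large $C_0$ if $\|\theta'-\theta\|>1$. It also suffices if $D:=\max_k|J_k|d(J_k)^2$ vanishes.

Otherwise $\|\theta'-\theta\|\le1$ and $1/2\le D\le t$. Choose the scale $r\in(c_0\sqrt D/2,\,c_0\sqrt D]$. It remains to prove
$$\Omega_r(\theta')-\langle Z_r,\theta'\rangle\ge\frac c\ell\max_kd(J_k)\qquad\text{for }Z_r\in\partial\Omega_r(\theta).\tag{11}$$

*Step 1: sizes.* Let $\eta$ and $\eta'$ be the largest row norms of $\theta$ and $\theta'$. By (3),
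$$\langle\theta,h\rangle\le\frac\kappa\eta\max_i\|h_{i\cdot}\|\ \text{ for all }h,\qquad(\kappa\eta')^{-2}\le|J_k|\le(\kappa/\eta')^2.\tag{12}$$
As $\langle\theta,\theta'\rangle\ge1/2$, we get $\eta\le2\kappa\eta'$. Also $r\eta'\le c_0\kappa$.

Let $v$ and $v'$ attain $\Omega_r(\theta)$ and $\Omega_r(\theta')$. The block representation of $\theta$ gives $\Omega_r(\theta)\le r\kappa\eta$. Hence $N(v)\le\kappa\eta$ and $\|\theta-Av\|\le r\kappa\eta\le1/2$. Then $\langle\theta,Av\rangle\ge1/2$, so (12) gives $N(v)\ge\eta/(2e\kappa)$. The same bounds hold for $\theta',v',\eta'$.

Put $\gamma=N(v')/N(v)$. Then $\gamma\eta\le2e\kappa^2\eta'$, and
$$\|A(v'-\gamma v)-(\theta'-\gamma\theta)\|\le r\kappa(\eta'+\gamma\eta)\le\frac{\sqrt D\,\eta'}{4\kappa}.\tag{13}$$

*Step 2: the representations are far apart.* Let $B$ be the set of rows on which $\theta'-\gamma\theta$ has norm at least $\eta'/(2\kappa)$. By the separation in (3), outside $B$ the matrix $\theta'$ has equal rows on each $I_k$ and zero rows off $\bigcup_kI_k$. So each $J_k$ agrees outside $B$ with a union of windows of $\theta$. It follows that $|B|\ge D$.

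By (13), the error on some row of $B$ is at most $\eta'/(4\kappa)$. That row of $A(v'-\gamma v)$ has norm at least $\eta'/(4\kappa)$. Therefore
$$N(v'-\gamma v)\ge\eta'/(4e\kappa).$$

*Step 3: strong convexity.* We have $\|Z_r\|\le1$, and $\chi=A^*Z_r/r$ has dual $N$-norm at most one. The identity $\langle Z_r,\theta\rangle=\Omega_r(\theta)$ forces $\langle\chi,v\rangle=N(v)$. Apply strong convexity to $\gamma v$ and $v'$, which have equal $N$-norms:
$$\Omega_r(\theta')-\langle Z_r,\theta'\rangle\ge r\big(N(v')-\langle\chi,v'\rangle\big)\ge\frac{r\,N(v'-\gamma v)^2}{2\ell N(v')}\ge\frac{c\sqrt D\,\eta'}{\ell}.$$
By (12), $\sqrt D\,\eta'\ge\kappa^{-1}\max_kd(J_k)$. This proves (11). ∎

### 4.2 Dividing the Noise

For $\theta\in\mathcal M_\kappa$, define the subspace $F\subseteq\mathbb R^s$ and the distances $d(R)$, $R\in\mathcal S$, from $\theta^\top$ in the same way. Then $\theta\in E\otimes F$. Put $G_\perp=P_E^\perp GP_F^\perp$.

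**Lemma 2.** *There is a self-adjoint operator $0\preceq\mathcal W\preceq\mathrm{Id}$ on $E^\perp\otimes F^\perp$ such that, with $\Gamma=C(1+\mathfrak p)\ell^3$,*
$$\mathbb E\|a_J^\top\mathcal W(G_\perp)\|^2\le\Gamma d(J),\qquad\mathbb E\|(G_\perp-\mathcal W(G_\perp))a_R\|^2\le\Gamma d(R)$$
*for all $J\in\mathcal T$ and $R\in\mathcal S$.*

*Proof.* Let $\tilde a_J=P_E^\perp a_J/\sqrt{d(J)}$, with $\tilde a_J=0$ if $d(J)=0$. Then $\|\tilde a_J\|\le1$. For a probability measure $\mu$ on $\mathcal T$, let $n_\mu(x)$ count the eigenvalues of $\Sigma_\mu=\mathbb E_\mu[\tilde a_J\tilde a_J^\top]$ that exceed $x>0$. Define $\tilde a_R$, $\Sigma_\nu$ and $n_\nu$ likewise for a measure $\nu$ on $\mathcal S$.

Group the windows with $d(J)>0$ by the set $U(J)$ and by the integer $k$ with $2^{-k-1}<d(J)\le2^{-k}$. By (9), there are at most $C\ell$ groups. If $U(J)\ne\emptyset$, then
$$\|a_J-a_{U(J)}\|\le2\sqrt{|J\triangle U(J)|/|J|}\le2\sqrt2\,d(J).$$
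If $U(J)=\emptyset$, then (9) forces $k=0$. In either case the group has diameter at most $6\cdot2^{-k}$.

Conditionally on a group, the second moment of $\tilde a_J$ is dominated by $2^{k+1}P_E^\perp\operatorname{Cov}(a_J)P_E^\perp$ plus a matrix of rank one. By (4), it has at most $1+N_{\mathcal T}(x)$ eigenvalues above $x$, where
$$N_{\mathcal T}(x)=\#\{i:12\tau_i(\mathcal T)>x\}.$$
On the orthogonal complement of all the corresponding eigenvectors, the quadratic form of the mixture $\Sigma_\mu$ is at most $x$. Hence $n_\mu(x)\le C\ell(1+N_{\mathcal T}(x))$, and similarly for $\nu$.

We have $xN_{\mathcal T}(x)\le12$, $xN_{\mathcal S}(x)\le12$ and $xN_{\mathcal T}(x)N_{\mathcal S}(x)\le12\mathfrak p$. Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be the eigenpairs of $\Sigma_\mu$ on $E^\perp$ and of $\Sigma_\nu$ on $F^\perp$. Then
$$\sum_{i,j}\min\{\alpha_i,\beta_j\}=\int_0^1n_\mu(x)n_\nu(x)\,dx\le\int_0^1\min\Big\{ts,\frac{C\ell^2(1+\mathfrak p)}x\Big\}dx\le\Gamma.\tag{14}$$

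Now consider
$$\varphi(\mathcal W;\mu,\nu)=\mathbb E_{G,\,J\sim\mu}\|\tilde a_J^\top\mathcal W(G_\perp)\|^2+\mathbb E_{G,\,R\sim\nu}\|(G_\perp-\mathcal W(G_\perp))\tilde a_R\|^2.$$
If $\mathcal W$ is the projection onto $\operatorname{span}\{u_iv_j^\top:\alpha_i\le\beta_j\}$, then $\varphi$ equals the left side of (14). The function $\varphi$ is continuous, convex in $\mathcal W$ and affine in $(\mu,\nu)$, and both domains are compact and convex. By the minimax theorem, a single $\mathcal W$ has $\varphi\le\Gamma$ for all $(\mu,\nu)$. Taking point masses proves the lemma. ∎

### 4.3 Recovery Guarantees

In the spirit of the atomic norm constructions of [9, 14], we keep the values of $\Omega_0$ on the model and enlarge it elsewhere. Let $\Omega$ be the support function of
$$\mathcal D=\big\{Z:\ \|Z\|\le L+\sqrt{ts},\ \ \langle Z,\theta'\rangle\le\Omega_0(\theta')\ \text{ for all }\theta'\in\mathcal R_\kappa(\mathcal T)\big\}.$$
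This set is invariant under right orthogonal multiplication and contains the dual ball of $\Omega_0$. So $\Omega$ is a temporal norm, $\Omega\ge\Omega_0$, and the two agree on $\mathcal R_\kappa(\mathcal T)$. Define $\Phi_0$ and $\Phi$ symmetrically from $\mathcal S$.

**Theorem 2.** *Let Assumption 1 hold and fix $\kappa\ge1$. There are constants $C_1,C_2$, depending only on $\kappa$, with the following property. For each $\theta\in\mathcal M_\kappa$ and $n\ge C_1(1+\mathfrak p)\ell^7$, with probability at least $1-3e^{-\ell}$:*

*(a) $\theta$ is the unique minimizer of $\Omega(\theta')+\Phi(\theta')$ subject to $\mathcal X\theta'=\mathcal X\theta$;*

*(b) if $\sigma>0$ and $\lambda=C_2\sigma\sqrt{n(1+\mathfrak p)\ell^3}$, every minimizer $\hat\theta$ of $\frac12\|y-\mathcal X\theta'\|^2+\lambda(\Omega+\Phi)(\theta')$ satisfies*
$$\|\hat\theta-\theta\|^2\le C_1\frac{\sigma^2(1+\mathfrak p)\ell^7}{n}.$$

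*Proof.* With $\mathcal W$ from Lemma 2, write $G=P_EGP_F+Y+Y'$, where
$$Y=P_E^\perp GP_F+\mathcal W(G_\perp),\qquad Y'=P_EGP_F^\perp+G_\perp-\mathcal W(G_\perp).$$
Let $\xi(G)$ be the largest of the quantities
$$\frac{\|G\|}{\sqrt{ts}},\quad\|P_EGP_F\|,\quad\frac{\|a_J^\top YP_F\|}{d(J)},\quad\frac{\|a_J^\top YP_F^\perp\|}{\sqrt{d(J)}},\quad\frac{\|P_EY'a_R\|}{d(R)},\quad\frac{\|P_E^\perp Y'a_R\|}{\sqrt{d(R)}},$$
over all $J$ and $R$, with $0/0=0$. There are at most $e^\ell$ of them, and each is 1-Lipschitz in $G$. Enlarge the constant in $\Gamma$ so that $\Gamma\ge\max\{\kappa^2,4\ell\}$. Each quantity then has mean at most $\sqrt\Gamma$, by Lemma 2 and $\dim E,\dim F\le\kappa$. Gaussian concentration gives
$$\mathbb E\xi\le2\sqrt\Gamma,\qquad\mathbb P(\xi>2\sqrt\Gamma)\le e^{-\ell}.$$

Take $Z\in\partial\Omega_0(\theta)$. We claim that $Z+Y/\xi\in\mathcal D$. The norm constraint holds because $\|Z\|\le L$ and $\|Y\|\le\|G\|$. Next, let $\theta'=\sum_ka_{J_k}z_k^\top\in\mathcal R_\kappa(\mathcal T)$ have unit norm, so that $\sum_k\|z_k\|^2=1$. Then
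$$\frac{\langle Y,\theta'\rangle}\xi\le\sum_k\Big(d(J_k)+\sqrt{d(J_k)}\,\|P_F^\perp z_k\|\Big)\le2\sum_kd(J_k)+\|\theta'P_F^\perp\|^2.$$
Since $\theta P_F^\perp=0$, the last term is at most $\big\|\theta'-\theta/\|\theta\|\big\|^2$. Lemma 1 now proves the claim.

As $\langle Y,\theta\rangle=0$, both $Z$ and $Z+Y/\xi$ are subgradients of $\Omega$ at $\theta$. The same argument applies to $\Phi$ and $Y'$. Put $\delta(h)=(\Omega+\Phi)(\theta+h)-(\Omega+\Phi)(\theta)$. Adding the subgradient inequalities gives, for all $h$,
$$\delta(h)\ge-2L\|h\|,\qquad\langle G,h\rangle\le\xi(G)\big(\delta(h)+3L\|h\|\big).\tag{15}$$

Hence $\mathcal K=\{h/\|h\|:h\ne0,\ \delta(h)\le3L\|h\|\}$ has width at most $12L\sqrt\Gamma$. For $n\ge CL^2\Gamma$, (G2) gives $\inf_{\mathcal K}\|\mathcal Xh\|\ge\sqrt n/2$ with probability at least $1-e^{-\ell}$. This proves (a).

For (b), write $\mathcal X^*\varepsilon=\|\varepsilon\|G$ with $G$ standard Gaussian. With probability at least $1-2e^{-\ell}$, we have $\|\varepsilon\|\le2\sigma\sqrt n$ and $\xi\le2\sqrt\Gamma$. Take $\lambda=8\sigma\sqrt{n\Gamma}$, so that $\lambda\ge2\|\varepsilon\|\xi$. For $h=\hat\theta-\theta$, optimality and (15) yield
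$$\tfrac12\|\mathcal Xh\|^2\le\langle\mathcal X^*\varepsilon,h\rangle-\lambda\delta(h)\le\tfrac\lambda2\big(3L\|h\|-\delta(h)\big)\le\tfrac52\lambda L\|h\|.$$
The third expression is nonnegative, so $h=0$ or $h/\|h\|\in\mathcal K$. Therefore $\|h\|\le20\lambda L/n$, which is the stated bound. ∎

**Remark 2 (Why $\mathfrak p$ is a price).** If separability is dropped, the same proof removes $\mathfrak p$. Use the support function of
$$\{Z:\|Z\|\le2L+\sqrt{ts},\ \ \langle Z,\theta'\rangle\le(\Omega_0+\Phi_0)(\theta')\text{ for all }\theta'\in\mathcal M_\kappa\}.$$
Let $P$ project onto $(E\otimes F)^\perp$. For unit $\theta'\in\mathcal M_\kappa$ we have $\|P\theta'\|\le\|P_E^\perp\theta'\|+\|\theta'P_F^\perp\|$, which is at most the sum of the temporal and spatial gaps in (10). The matrices $P\theta'$ lie in at most $e^{\kappa\ell}$ subspaces of dimension at most $\kappa^2$. Replace the last four quantities defining $\xi$ by the norms of the projections of $G$ onto these subspaces. Then $Z+PG/\xi$ is a subgradient for $Z\in\partial(\Omega_0+\Phi_0)(\theta)$, and the argument runs with $\Gamma=C\ell$. Thus $C\ell^5$ samples suffice.

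**Remark 3 (Form of the penalty).** For $\kappa=1$, duality gives
$$\Omega(h)=\min_v\Big\{\sum_J\omega_J\|v_J\|+(L+\sqrt{ts})\Big\|h-\sum_Ja_Jv_J^\top\Big\|\Big\},\qquad\omega_J=\Omega_0(a_Je_1^\top).$$
Once the weights are computed, the estimator is a second-order cone program of size polynomial in $n,t,s,|\mathcal T|,|\mathcal S|$. We make no computational claim for larger $\kappa$.

## 5 Change Points and Straight Boundaries

Let the locations form the lattice $[m]^2$, as in the simulations of [1], so that $s=m^2$. Let $\mathcal T$ consist of the sets $[k]$ with $t/4\le k\le3t/4$ and their complements. Let $\mathcal S$ consist of the sets
$$R_f=\{(x,y)\in[m]^2:y\le f(x)\},\qquad f\text{ affine},\quad f(0),f(m)\in[m/4,3m/4],$$
and their complements. Then $\ell\asymp\log(ts)$. For large $t$ and $m$, every set has density at least $1/5$.

**Theorem 3.** *For these families, with $t$ and $m$ larger than an absolute constant, the following hold.*

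*(a) $c\min\{t^{1/3},s^{1/4}\}/\log s\le\mathfrak p\le C\min\{t^{1/3},s^{1/4}\}$.*

*(b) Let Assumption 1 hold and let $n\le c\min\{t,\sqrt s\}$. For every fixed spatial graph with nonnegative weights, there is $\theta\in\mathcal M_1$ with the following property. With probability at least $1-2e^{-c\min\{t,\sqrt s\}}$, some $\theta'\ne\theta$ satisfies $\mathcal X\theta'=\mathcal X\theta$ and, for all $p,q\ge1$, gives each of the three terms in (2) at most half its value at $\theta$.*

*Proof. Upper bound in (a).* Let $\mathcal A\subseteq\mathcal S$ have diameter $\rho>0$. Any two members satisfy $|R\triangle R'|\le s\rho^2$, so $\rho\ge1/m$. Let $U$ be the set of sites on which members of $\mathcal A$ disagree. We claim that $|U|\le Cs\rho$.

If $\mathcal A$ contains both a set $R_f$ and a complement, then $\rho\ge c$ and the claim is trivial. Otherwise, use
$$|R_f\triangle R_{f'}|\ge\sum_{x\in[m]}|f(x)-f'(x)|-m\ge cm\max_{[0,m]}|f-f'|-m.$$
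All the lines lie within vertical distance $C(m\rho^2+1)$ of one of them. Hence $|U|\le C(s\rho^2+m)\le Cs\rho$.

Half-planes cut out $O(k^2)$ subsets of any $k$ points. By the packing lemma [15, Lemma 5.14], a subfamily of $\mathcal A$ whose pairwise symmetric differences exceed $\delta\in(0,|U|]$ has at most $C(|U|/\delta)^2$ members. So for each integer $N\ge1$, some $CN$ members approximate all of $\mathcal A$ to within $|U|/\sqrt N$ sites. Every $a_R$ with $R\in\mathcal A$ is then within squared distance $C\rho/\sqrt N$ of their span. Therefore
$$\operatorname{eig}_{CN+N}(\operatorname{Cov}_\mu a_R)\le C\rho N^{-3/2},$$
and $\tau_j(\mathcal S)\le Cj^{-3/2}$.

A subfamily of $\mathcal T$ consists of at most two nested chains, and again $|U|\le Ct\rho$. Here $CN$ members approximate it to within $|U|/N$ points, so $\tau_i(\mathcal T)\le Ci^{-2}$. The upper bound follows from
$$\min\{j/i,\ i/\sqrt j\}\le\min\{i^{1/3},j^{1/4}\}.$$

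*Lower bound in (a).* Let $k=\lfloor\min\{t^{2/3},m\}/4\rfloor$ and $g=\lfloor m/(2k)\rfloor$. For integers $0\le u,v\le k$, let $R_{uv}$ be the region with $f(0)=m/4+ug$ and $f(m)=m/4+vg$. Each of the $k^2$ tubes $T_{uv}=R_{u+1,v+1}\setminus R_{uv}$ has exactly $g$ sites for each value of $x$.

We estimate their overlaps as Córdoba does [16]. Two distinct tubes with $\max\{|u-u'|,|v-v'|\}=r$ can meet only where their lines are less than $g$ apart. This happens for at most $Cm/r$ values of $x$. Each tube has at most $8r$ partners with a given $r$. The Gram matrix $H$ of the vectors $a_{T_{uv}}$ therefore satisfies
$$\operatorname{tr}H=k^2,\qquad\operatorname{tr}H^2\le Ck^2\log k.$$
By Cauchy–Schwarz, $H$ has at least $ck^2/\log k$ eigenvalues of size at least $1/2$.

Let $\mu$ be uniform on the regions $R_{uv}$. Each region is used in at most two tubes, so
$$\sum_{u,v}\mathbf 1_{T_{uv}}\mathbf 1_{T_{uv}}^\top\preceq4s(k+1)^2\,\mathbb E_\mu[a_Ra_R^\top].$$
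We have $|T_{uv}|\ge s/(4k)$, and centering changes the second moment by rank one. Hence $\tau_j(\mathcal S)\ge ck^{-3}$ for some $j\ge ck^2/\log k$.

The same argument in time, with $i+1$ consecutive intervals of length comparable to $t/i$ in place of the tubes, has $H=\mathrm{Id}$. It gives $\tau_i(\mathcal T)\ge ci^{-2}$ for $i\le t/8$. Taking $i=\lfloor k^{3/2}\rfloor$ yields $\mathfrak p\ge c\sqrt k/\log k$.

*Proof of (b).* Let $Q$ be the set of sites within $m/20$ of $(m/2,m/2)$ in both coordinates. Draw $f(0)$ and $f(m)$ independently and uniformly from $[m/4,3m/4]$. We first check the Crofton-type bound
$$\mathbb P(R_f\text{ separates }z\text{ and }z')\ge c\|z-z'\|/m\qquad(z\in Q,\ z'\in[m]^2).\tag{16}$$
Write $z=(x,y)$ and $z'=(x',y')$. The offset $\eta=f(x)-y$ and the slope $\varsigma$ of $f$ have joint density $4/m$ on the rectangle $|\eta|\le m/10$, $|\varsigma|\le1/10$. Separation occurs when $\eta$ lies strictly between $0$ and $(y'-y)-\varsigma(x'-x)$. Integrating over the rectangle gives (16).

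Choose $R\in\mathcal S$ maximizing the total weight $\operatorname{cut}(R)$ of the edges it separates. Averaging with (16) gives
$$\sum_{(z,z')\in\mathcal E\text{ meeting }Q}w_{zz'}\|z-z'\|/m\le C\operatorname{cut}(R).\tag{17}$$
Let $I=[\lfloor t/2\rfloor]$ and $\theta=\mathbf 1_I\mathbf 1_R^\top$. Without their tuning parameters, the three terms in (2) equal $|I||R|$, $|R|^{1/p}$ and $|I|^{1/q}\operatorname{cut}(R)$ at $\theta$.

Let $N=\lfloor c\min\{t,m\}\rfloor$, and split $[t]$ into $N$ intervals $S_i$ of length at least $t/(2N)$. Choose $N^2$ tent functions $\psi_j:[m]^2\to[0,1]$ with disjoint supports in $Q$, Lipschitz constants at most $CN/m$, and $\|\psi_j\|^2\ge cs/N^2$. Define
$$\mathcal B=\Big\{\frac{c_1}N\sum_{i,j}\epsilon_{ij}\mathbf 1_{S_i}\psi_j^\top:\ |\epsilon_{ij}|\le1\Big\}.$$
Each $h\in\mathcal B$ has entries at most $c_1/N$ in absolute value and at most $N$ temporal jumps. Its rows are $(Cc_1/m)$-Lipschitz and vanish off $Q$. Using (17), its three terms are at most $c_1ts$, $2c_1s^{1/p}$ and $Cc_1t^{1/q}\operatorname{cut}(R)$. For a small absolute constant $c_1$, these are at most half the values at $\theta$, and $\theta\notin\mathcal B$.

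The box $\mathcal B/\sqrt{ts}$ lies in the unit ball and has $N^3$ orthogonal sides of length at least $cN^{-5/2}$. Its width is therefore at least $c_2\sqrt N$. Take $u=c_2\sqrt N/4$ and $n\le u^2$. By (G1), $\|\mathcal X\theta\|\le2u\sqrt{ts}$. By (G3), $\mathcal X\theta\in\mathcal X(\mathcal B)$. ∎

For the four-neighbor graph with $t\asymp\sqrt s$, the Lipschitz argument of [3] also gives a bound of the order in (b). Part (b) shows that no other graph or choice of weights avoids it.

Combining the results gives the following worst-case sample sizes for these families, with $\kappa$ fixed and up to factors polylogarithmic in $ts$.

| Penalty | Samples for exact recovery |
|---|---|
| Best convex penalty | $1$ |
| Best separable pair | $\min\{t^{1/3},s^{1/4}\}$ |
| GGFL with any fixed graph, any $p,q$ and any tuning | at least $\min\{t,s^{1/2}\}$ |

**Remark 4 (Axis-parallel boundaries).** Replace $\mathcal S$ by the horizontal and vertical splits located in $[m/4,3m/4]$, together with their complements. This family consists of four nested chains, so the argument used for $\mathcal T$ gives $\tau_j(\mathcal S)\le Cj^{-2}$ and $\mathfrak p\le C$. A random such split still satisfies (16), so part (b) is unchanged. In this case separation costs only logarithms, while every graph still needs order $\min\{t,\sqrt s\}$ samples.

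## 6 Conclusion

For standard Gaussian predictors and a bounded number of comparable, well-separated blocks, formula (5) gives the cost of using one orthogonally invariant penalty per axis. The two bounds match up to powers of $\ell$, so they are tight up to logarithms for families of polynomial size. In the lattice examples, separation is nearly free for axis-parallel boundaries and polynomially costly for oblique ones. In both, a better spatial penalty exists than any graph provides.

Three questions remain open. The first is the sharp dependence on $\kappa$ and $\ell$, which matters for exponentially large families. The second is the analogue of (5) when the penalties are only permutation invariant or the predictors are strongly correlated. The third is whether the penalties of Section 4 can be evaluated efficiently when there are several blocks.
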